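\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}

\title{The Price of a Shared Effort Quota for Correlated Stochastic Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider ergodic harvesting of $n$ heterogeneous diffusive populations of logistic type, which do not interact ecologically but may have arbitrarily correlated noises. A shared quota confines the vector of efforts to a convex, downward closed set at all times. Its price is the yield lost in comparison with the corresponding long-term environmental condition. We assume that full effort does not cause extinction, and that no population is left almost unharvested under the environmental condition. We then show that the price is comparable to an explicit static quantity, with constants independent of $n$, of the quota and of the correlation, and we construct strategies whose loss has this minimal order. For $d$ linear constraints the price is at most of order $d$ times the largest eigenvalue of the correlation matrix, and this order is attained.
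\end{abstract}

\section{Introduction}

The harvesting of a single population in a random environment is well understood. Threshold strategies are optimal for discounted profits \cite{AS}, and also for the long-run average yield, both when the effort is bounded \cite{HNUW} and when it is not \cite{AH}. Much less is known for several populations, where the literature consists mainly of verification theorems, qualitative properties and numerical schemes, see e.g.\ \cite{LO,HTPY}.

Our starting point is the work of Ekstr\"om, Mata and Saarinen \cite{EMS}. They observe that a regulator who faces a profit-maximizing harvester may either limit the harvesting rate by a quota, or leave the rate free and demand that a long-term environmental condition is met. They solve the harvester's problem under the first instrument, for one population and a quota that depends on its biomass. This leads to the question of how the two instruments compare.

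The question is most pressing when a quota is shared. Limits on fleet size, days at sea or habitat damage restrict the effort spent on many stocks at once, and these stocks are exposed to related weather. If the admissible effort vectors form a set $\cP$, the two instruments are as follows:
\begin{enumerate}
\item a \emph{quota}, under which the effort must lie in $\cP$ at all times;
\item an \emph{environmental condition}, under which only its long-run average must lie in $\cP$. In the logistic model this is a lower bound on mean biomasses.
\end{enumerate}
Denote the optimal yields by $V$ and $\overline V$. We call $\overline V-V$ the \emph{price} of the quota. The second problem splits into one-dimensional ones, with thresholds $b_i$ and shadow prices of effort $\lambda_i$. The first is an $n$-dimensional ergodic control problem, which is degenerate if the correlation matrix is singular.

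Our main result (Theorem~\ref{thm:main}) determines the price up to a constant factor:
\[
c\,\cL\le \overline V-V\le C\,\cL .
\]
Here $\cL$ is the expected loss in a one-shot linear allocation problem. The constants do not depend on the number of populations, on their correlation matrix $R$, or on the convex, downward closed set $\cP$. The upper bound is achieved by an explicit strategy. For independent noises it is also achieved by a Markov priority rule with an explicit stationary distribution (Theorem~\ref{thm:markov}). If $\cP$ is given by $d$ linear constraints, then
\[
\overline V-V\le C\,d\,\|R\|,
\]
and this order cannot be improved (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For example, a binding limit on the total effort spent on $n$ stocks with pairwise correlation $\rho\geq0$ has a price of exact order $1+(n-1)\rho$.

These results need the populations to come from a compact family of models of logistic type that persist under full effort (Assumption~\ref{ass:main}). They also need each population to be harvested at least a fraction $\varepsilon$ of the time under the environmental condition (Assumption~\ref{ass:eps}). The constants depend on the family and on $\varepsilon$. Ecological interaction and joint limits on catches are not covered.

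The passage from $V$ to $\overline V$ is Whittle's relaxation \cite{Whittle} of a restless bandit, and the closest earlier results are found in that literature. For identical finite-state arms with a global attractor, index policies are asymptotically optimal \cite{WW}, at an exponential rate in non-degenerate cases \cite{GGY}. For fully heterogeneous finite-state arms, total losses of order $\sqrt n$ are obtained in \cite{ZHW,NG}, and a bounded total optimality gap for a class of weakly coupled Markov decision processes is obtained in \cite{HZXCW}. The arms in these works have less structure than ours, but they move independently and are coupled through linear budgets. We know of no earlier two-sided estimate that holds instance by instance for general constraint sets and correlations.

The key step is Theorem~\ref{thm:comparison}. It shows that the loss of \emph{any} strategy is comparable to its weighted distance from the threshold strategy, measured along the path that the threshold strategy would have produced with the same noise. That path cannot be influenced by the harvester, so the problem can be solved separately at each time. The idea of following a virtual unconstrained system comes from \cite{HXCW}, where it gives a total loss of order $\sqrt n$.

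Section~\ref{sec:model} contains the model, and Section~\ref{sec:threshold} solves the problem with the environmental condition. The main result is proved in Section~\ref{sec:price}, and the priority rule is treated in Section~\ref{sec:markov}. Section~\ref{sec:comp} describes the effect of the number of constraints and of the correlation. Section~\ref{sec:ill} specializes to the logistic model.

\section{Problem formulation and main assumptions}\label{sec:model}

Let $W=(W^1,\dots,W^n)$ be a Brownian motion on a filtered probability space, with $d\langle W^i,W^j\rangle_t=R_{ij}dt$. Here $R$ is any correlation matrix, and $\|R\|$ denotes its largest eigenvalue. A \emph{strategy} is a progressively measurable process $a$ with values in $[0,1]^n$; the probability space may be chosen together with the strategy. The biomasses satisfy
\begin{equation}\label{eq:X}
dX^i_t=\big(\mu_i(X^i_t)-a^i_tk_i(X^i_t)\big)dt+\sigma_i(X^i_t)dW^i_t,
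\end{equation}
with a fixed initial state in $(0,\infty)^n$. Thus $k_i$ is an individual quota as in \cite{EMS}, and the \emph{effort} $a^i$ is the fraction of it that is used. Biomass is measured in monetary units, and the yield is
\[
J(a)=\liminf_{T\to\infty}\frac1T\,\E\int_0^T\sum_{i=1}^n a^i_tk_i(X^i_t)\,dt .
\]

We drop the index $i$ when discussing one population, and define
\[
\eta=\frac{\mu}{k}-\frac{\sigma^2k'}{2k^2},\qquad s=\frac{\sigma}{k},\qquad \zeta(x)=\int_1^x\frac{dr}{k(r)} .
\]
By It\^o's formula,
\begin{equation}\label{eq:zeta}
d\zeta(X_t)=\big(\eta(X_t)-a_t\big)dt+s(X_t)dW_t,
\end{equation}
so $\eta(x)$ is the effort that the population can sustain at the level $x$.

\begin{assumption}\label{ass:main}
The triples $(\mu_i,\sigma_i,k_i)$ belong to a family indexed by a compact metric space. The three functions and their first two derivatives are jointly continuous in the index and in $x\in(0,\infty)$. For some $K\geq1$, each member of the family satisfies:
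\begin{enumerate}[(i)]
\item $\sigma(x)$ and $k(x)$ lie in $[x/K,Kx]$, $\,0\le k'(x)\le K$, and $\mu(x)\le Kx$;
\item $\eta'<0$ on $(0,\infty)$, $\,\eta'\le-1/K$ on $[1,\infty)$, and $\eta(0+)>1$;
\item $k\,(s')^2\le-\eta'$;
\item for each $\lambda\ge0$, the function $\mu-\lambda\eta$ is strictly increasing up to some point and strictly decreasing after it.
\end{enumerate}
\end{assumption}

\begin{remark}
The inequality $\eta(0+)>1$ says that the population persists under full effort, and corresponds to the finiteness of the fully controlled speed measure in \cite{EMS}. Item (iii) is automatic when $k$ is proportional to $\sigma$. The assumption holds for logistic models, see Section~\ref{sec:ill}. It is more restrictive than the setting of \cite{EMS}, and in particular it excludes immigration.
\end{remark}

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the family and, once it has been introduced, on the number $\varepsilon$ in Assumption~\ref{ass:eps}. We write $f\asymp g$ if $cg\le f\le Cg$. By compactness and the monotonicity of $\eta$, there are $\eta_0>1$ and $x_0>0$ such that, for the whole family,
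\begin{equation}\label{eq:eta}
\eta\le K^2,\qquad \eta\ge\eta_0\ \text{ on }(0,x_0],\qquad \eta(x)\le C-x/K .
\end{equation}

\begin{lemma}\label{lem:moments}
For every strategy, \eqref{eq:X} has a unique solution in $(0,\infty)^n$ for all times, and $\sup_t\E[(X^i_t)^2+\zeta_i(X^i_t)^2]<\infty$.
\end{lemma}

\begin{proof}
The coefficients are locally Lipschitz. Let $\Psi=e^{-\delta\zeta}+e^{2K\zeta}$ with $0<\delta<(\eta_0-1)/K^4$. By \eqref{eq:zeta}, \eqref{eq:eta} and $s\le K^2$, the drift of $\Psi(X_t)$ is at most $C-c\Psi(X_t)$ for every effort. Hence the boundaries are not reached and $\sup_t\E\Psi(X_t)<\infty$. Finally, $x^2+\zeta^2\le C\Psi$.
\end{proof}

A \emph{shared quota} is a nonempty compact convex set $\cP\subset[0,1]^n$ that is downward closed: if $0\le a'\le a\in\cP$, then $a'\in\cP$. Its value is
\[
V=\sup\{J(a):a_t\in\cP\text{ for all }t\}.
\]
A strategy meets the associated \emph{environmental condition} if all limit points, as $T\to\infty$, of the vector with coordinates $\frac1T\E\int_0^T\eta_i(X^i_t)dt$ lie in $\cP$. Since the $\eta_i$ are decreasing, this requires the populations to be large enough on average. Let $\overline V$ be the supremum of $J$ over such strategies. By \eqref{eq:zeta} and Lemma~\ref{lem:moments}, the condition holds precisely when all limit points of $\frac1T\E\int_0^Ta_tdt$ lie in $\cP$. Thus the quota enforces the environmental condition, and $V\le\overline V$.

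\section{Threshold strategies}\label{sec:threshold}

Consider one population. We use the coordinate
\[
y(x)=\int_1^x\frac{2k(r)}{\sigma^2(r)}dr,
\]
which satisfies $y'(x)\asymp1/x$. Functions of $x$ are identified with functions of $y\in\mathbb R$, and a dot denotes $d/dy$. The generator under the effort $a$ can be written as
\begin{equation}\label{eq:gen}
\mathcal A^a\phi=\dot w+(\eta-a)w,\qquad\text{where } w=k\phi' .
\end{equation}
In particular $\mu=\dot k+\eta k$, and $0\le\dot k\le Ck$. The speed measure of the unharvested process has $y$-density proportional to $m(y)=\exp\int_0^y\eta$. By \eqref{eq:eta},
\begin{equation}\label{eq:tails}
m\le Ce^{\eta_0y}\ \text{ for }x\le1,\qquad m\le Ce^{-cx}\ \text{ for }x\ge1 .
\end{equation}
The functions $\eta m=\dot m$ and $\mu m=d(km)/dy$ have constant sign near each end of the line, so their tail integrals are uniformly small too. Consequently, the integrals below are continuous in the threshold and in the index of the family.

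For $b>0$ let $\xi(x)=\mathbf 1_{\{x\ge b\}}$. The threshold strategy $a_t=\xi(X_t)$ gives an equation with a unique strong solution (apply \cite[Proposition 5.5.17]{KS} locally, in the coordinate $\int dx/\sigma$). The solution is a positive recurrent diffusion, and its law converges to the distribution $\pi_b$ with $y$-density
\begin{equation}\label{eq:pi}
p(y)=\frac{m(y)e^{-(y-y(b))^+}}{N(y(b))},\qquad N(r)=\int_{\mathbb R} m(y)e^{-(y-r)^+}dy .
\end{equation}
Integrating $\dot p=(\eta-\xi)p$ and $d(kp)/dy=(\mu-k\xi)p$, we find that the mean effort and the yield are
\[
\alpha(b):=\pi_b(\xi)=\pi_b(\eta),\qquad \beta(b):=\pi_b(k\xi)=\pi_b(\mu).
\]
Let $G_f(b)$ and $H_f(b)$ be the conditional means of a function $f$ under $\pi_b$, given $x<b$ and $x\ge b$ respectively. Since $G_\eta>H_\eta$, we may define
\[
\lambda(b)=\frac{G_\mu(b)-H_\mu(b)}{G_\eta(b)-H_\eta(b)} .
\]
The equation $\lambda(b)=0$ is the equation for the optimal threshold in \cite{EMS}.

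\begin{lemma}\label{lem:curve}
The following holds uniformly over the family.
\begin{enumerate}[(i)]
\item $\alpha'<0$, $\,\alpha(0+)=1$ and $\alpha(\infty)=0$.
\item $\lambda(b)<0$ for small $b$, and $\lambda(b)\ge k(b)/2$ for large $b$.
\item The yield--effort curve $\Gamma=\beta\circ\alpha^{-1}$ is bounded, extends continuously to $[0,1]$, and satisfies $\Gamma'(\alpha(b))=\lambda(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:pi}, the derivative of $\pi_b(f)$ with respect to $y(b)$ is the covariance of $f$ and $\xi$, which equals $\alpha(1-\alpha)(H_f-G_f)$. Taking $f=\eta$ and $f=\mu$ gives $\alpha'<0$ and the formula for $\Gamma'$. The limits in (i) follow from \eqref{eq:tails} and
\[
\frac{\alpha}{1-\alpha}=\frac{\int_{y(b)}^\infty me^{-y}dy}{e^{-y(b)}\int_{-\infty}^{y(b)}m\,dy}.
\]
For $b\le1$ we have $\beta(b)\ge k(1)\int_0^\infty me^{-y}dy\big/\int_{\mathbb R} me^{-y}dy\ge c$, whereas $G_\mu(b)\le Kb$. As $\beta$ is an average of $G_\mu$ and $H_\mu$, we get $\lambda(b)<0$ for small $b$. For large $b$ we have $-\mu\ge k(b)(-\eta-C)$ on $[b,\infty)$. Since $G_\mu>0$, $G_\eta\le K^2$ and $H_\eta\to-\infty$, it follows that
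\[
\lambda(b)\ge k(b)\frac{-H_\eta-C}{K^2-H_\eta}\ge \frac{k(b)}2 .
\]
Finally, $0\le\beta\le\int km\,dy/\int m\,dy\le C$, and $\Gamma$ is monotone near both endpoints by (ii).
\end{proof}

Fix a maximizer $\bar a$ of $\sum_i\Gamma_i(a_i)$ over $\cP$.

\begin{assumption}\label{ass:eps}
For some $\varepsilon>0$ we have $\bar a_i\ge\varepsilon$ for all $i$.
\end{assumption}

A sufficient condition is given in Proposition~\ref{prop:eps}. Since $\cP$ is downward closed and $\Gamma_i$ is strictly decreasing near $1$, Lemma~\ref{lem:curve} shows that $\bar a_i=\alpha_i(b_i)$ for thresholds $b_i\in[c,C]$. In particular $\bar a_i\le1-c$. From now on $b=(b_i)$, $\pi_i=\pi_{b_i}$, $\xi_i=\mathbf 1_{[b_i,\infty)}$, and $\lambda=(\lambda_i)$ with $\lambda_i=\Gamma_i'(\bar a_i)$. The first order condition at $\bar a$ is
\begin{equation}\label{eq:foc}
\lambda\cdot(\bar a-a)\ge0,\qquad a\in\cP,
\end{equation}
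and lowering one coordinate of $\bar a$ shows that $\lambda_i\ge0$.

For each population, put $f=\mu-\lambda\eta$ and $\gamma=\pi_b(f)=\beta-\lambda\bar a$, and define
\[
v(y)=\frac1{p(y)}\int_{-\infty}^y(f-\gamma)p,\qquad\text{so that}\qquad \dot v+(\eta-\xi)v=f-\gamma .
\]

\begin{lemma}\label{lem:v}
We have $c\le v(x)/(x-b)\le C$ for $x\ne b$, and $|v-k|\le C$.
\end{lemma}

\begin{proof}
The definition of $\lambda(b)$ gives $G_f=H_f=\gamma$. Hence $v(b)=0$, and $f-\gamma$ has a zero on each side of $b$. By Assumption~\ref{ass:main}(iv), $f-\gamma$ is positive between these zeros and negative outside them. Thus $v$ has the sign of $x-b$, and $\dot v(b)=f(b)-\gamma>0$. The ratio $v(x)/(x-b)$ therefore extends to a positive function, jointly continuous in $x$, $b$ and the index of the family. The pairs of an index and a threshold $b\in[c,C]$ with $\lambda(b)\geq 0$ form a compact set, so the bounds hold for $x$ in any compact subset of $(0,\infty)$.

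For $x<b$, integration gives
\[
v=k-\lambda(1-\bar a r)-\beta r,\qquad r=\frac1p\int_{-\infty}^yp .
\]
For small $x$ we have $K^{-2}\le r\le1$ by \eqref{eq:eta}. Hence $c\le k-v\le C$ there, and the bounds follow because $k\le Kx$.

For $x>b$ we get
\[
v=k-\lambda-\frac1p\int_y^\infty(k-\lambda-\gamma)p .
\]
The logarithmic $y$-derivative of $kp$ is at most $C-x/K$. For large $x$ this gives $\int_y^\infty kp\le kp/(x/K-C)\le Cp$, so $|v-k|\le C$. The bounds follow because $k\asymp x$.
\end{proof}

\begin{proposition}\label{prop:identity}
Let Assumptions~\ref{ass:main} and~\ref{ass:eps} hold. Then $\overline V=\sum_i\Gamma_i(\bar a_i)$, and this value is attained by the thresholds $b_i$. Moreover, every strategy satisfies
\begin{equation}\label{eq:identity}
\overline V-J(a)=\limsup_{T\to\infty}\frac1T\E\int_0^T\Big(\lambda\cdot(\bar a-a_t)+\sum_i|v_i(X^i_t)|\,|a^i_t-\xi_i(X^i_t)|\Big)dt .
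\end{equation}
\end{proposition}

\begin{proof}
Define $u\in C^2$ by $ku'=k-\lambda-v$. By \eqref{eq:gen} and the sign of $v$,
\begin{equation}\label{eq:hjb}
ak=\beta-\lambda(\bar a-a)-|v|\,|a-\xi|-\mathcal A^au,\qquad a\in[0,1].
\end{equation}
Lemma~\ref{lem:v} shows that $\sigma u'$ is bounded and that $u$ grows at most linearly in $\zeta$. By It\^o's formula and Lemma~\ref{lem:moments}, $\E\int_0^T\mathcal A^{a_t}u(X_t)dt$ is bounded in $T$. Summing over the populations gives \eqref{eq:identity} with $\sum_i\Gamma_i(\bar a_i)$ in place of $\overline V$. Under the environmental condition the right-hand side is nonnegative by \eqref{eq:foc}. It vanishes for the threshold strategies, whose mean effort is $\bar a\in\cP$.
\end{proof}

\section{The price of a quota}\label{sec:price}

The integrand in \eqref{eq:identity} depends on the whole past of the strategy through $X$. To remove this dependence, we introduce the \emph{shadow populations}
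\[
d\hat X^i_t=\big(\mu_i-\xi_ik_i\big)(\hat X^i_t)\,dt+\sigma_i(\hat X^i_t)dW^i_t,\qquad \hat X_0=X_0 .
\]
They are driven by the same noise as the real ones but ignore the shared quota. A harvester who observes $X$ can recover $W$ from \eqref{eq:X}, and therefore knows $\hat X$.

\begin{theorem}\label{thm:comparison}
Let Assumptions~\ref{ass:main} and~\ref{ass:eps} hold. For every strategy, every $i$ and every $T>0$,
\[
\E\int_0^T|X^i_t-b_i|\,|a^i_t-\xi_i(X^i_t)|\,dt\ \asymp\ \E\int_0^T|\hat X^i_t-b_i|\,|a^i_t-\xi_i(\hat X^i_t)|\,dt .
\]
\end{theorem}

\begin{proof}
We drop $i$ and $t$, and write $I[\,\cdot\,]=\E\int_0^T\cdot\,dt$. A hat on a function means that it is evaluated at $\hat X$ instead of $X$. Denote the two integrands by $\ell$ and $\hat\ell$, and put
\[
Z=\zeta(X)-\zeta(b),\qquad \hat Z=\zeta(\hat X)-\zeta(b),\qquad D=Z-\hat Z,\qquad U=\tanh D,
\]
\[
q=|a-\xi|\tanh|Z|,\quad \hat q=|a-\hat\xi|\tanh|\hat Z|,\quad \Delta=|U|\,|\eta-\hat\eta|,\quad B_\delta=|U|\mathbf 1_{\{|\hat Z|\le\delta|U|\}} .
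\]
Note that
\begin{equation}\label{eq:weights}
|x-b|\asymp(1+x)\tanh|\zeta(x)-\zeta(b)| ,
\end{equation}
so that $q\le C\ell$ and $\hat q\le C\hat\ell$.

\emph{Step 1: an energy inequality.} By \eqref{eq:zeta},
\[
dD=(\eta-\hat\eta+\hat\xi-a)dt+(s-\hat s)dW,\qquad D_0=0 .
\]
Since $\eta$ is decreasing, $U(\eta-\hat\eta)=-\Delta$. The Cauchy--Schwarz inequality and Assumption~\ref{ass:main}(iii) give $(s-\hat s)^2\le|D|\,|\eta-\hat\eta|$. Also $|D|/\cosh^2D\le|U|$, and $s$ is bounded. It\^o's formula therefore yields
\begin{equation}\label{eq:energy}
\mathcal E:=\E\log\cosh D_T+\tfrac12I[\Delta]\le I[U(\hat\xi-a)]\le T .
\end{equation}

We claim that $U(\hat\xi-a)\le2q-\hat q$. Suppose that $\hat Z\ge0$, so that $\hat\xi-a=1-a$. If $Z<0$, then $U\le-\tanh\hat Z$. If $Z\ge0$, then $\xi=1$ and
\[
U+\tanh\hat Z=\int_{\hat Z-Z}^{\hat Z}\frac{dr}{\cosh^2r}\le2\tanh Z .
\]
The claim follows in both cases, and the case $\hat Z<0$ is symmetric. Since $\mathcal E\ge0$, we obtain $I[\hat q]\le2I[q]$, and hence
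\begin{equation}\label{eq:qhat}
I[\hat q]\le C\min\{I[\ell],I[\hat\ell]\}.
\end{equation}

\emph{Step 2: the time spent near the threshold.} We show that
\begin{equation}\label{eq:local}
I[B_\delta]\le C\delta\,(\mathcal E+I[\hat q]),\qquad 0<\delta\le3,
\end{equation}
with $C$ independent of $\delta$. Let $g(z,u)=u^2r$, where $r=(z^2+\delta^2u^2)^{1/2}$. This function is $C^2$ on $\mathbb R^2$, and
\[
g_{zz}=\frac{\delta^2u^4}{r^3},\qquad |g_z|\le u^2,\qquad |g_u|\le3|u|r,\qquad |g_{zu}|\le3|u|,\qquad |g_{uu}|\le7r .
\]
Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$.

On $\{|\hat Z|\le4\}$ the drift of $\hat Z$ is bounded, and $r(\hat Z,U)\le|\hat Z|+3|U|\le7$. On the same set we have $|\eta-\hat\eta|\ge c|U|$ and $|s-\hat s|\le C|U|$. Thus $U^2\le C\Delta$ there, the diffusion coefficient of $U$ is bounded by $C|U|$, and its drift is bounded by $|\eta-\hat\eta|+|a-\hat\xi|+CU^2$. It follows that the drift of $\chi(\hat Z)g(\hat Z,U)$ differs from the nonnegative term $\frac12\hat s^2\chi g_{zz}$ by at most
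\[
C\big(U^2+\Delta+|\hat Z|\,|a-\hat\xi|\big)\mathbf 1_{\{|\hat Z|\le4\}}\le C(\Delta+\hat q).
\]
On $\{|\hat Z|\le\delta|U|\}$ we have $\chi=1$ and $g_{zz}\ge2^{-3/2}|U|/\delta$. Moreover, $\hat s\ge K^{-2}$ and $0\le\chi g\le7U^2\le14\log\cosh D$. Taking expectations in It\^o's formula gives \eqref{eq:local}.

\emph{Step 3: absorption.} Let $\delta\le1$. If $|\hat Z|>\delta|U|$, then $\tanh|\hat Z|\ge\delta|U|/2$. Hence $|U|\,|a-\hat\xi|\le B_\delta+2\hat q/\delta$, and \eqref{eq:energy} and \eqref{eq:local} give
\[
\mathcal E\le C\delta\,(\mathcal E+I[\hat q])+\frac2\delta I[\hat q].
\]
Choosing $\delta$ with $C\delta\le1/2$, we find $\mathcal E\le CI[\hat q]$. Using \eqref{eq:local} with $\delta=3$ and then \eqref{eq:qhat}, we conclude that
\begin{equation}\label{eq:errors}
I[\Delta+B_3]\le C\min\{I[\ell],I[\hat\ell]\}.
\end{equation}

\emph{Step 4: comparison of the integrands.} The following cases are exhaustive.
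\begin{itemize}
\item If $X\vee\hat X\le b/2$, then $\xi=\hat\xi$ and $\ell\asymp\hat\ell$.
\item If $|D|\le1$ and $|\hat Z|>2|D|$, then $X\asymp\hat X$ and $Z/\hat Z\in[1/2,3/2]$. Hence $\xi=\hat\xi$, and $\ell\asymp\hat\ell$ by \eqref{eq:weights}.
\item If $|D|\le1$ and $|\hat Z|\le2|D|$, then $|\hat Z|\le3|U|$ and $\ell+\hat\ell\le C|D|\le CB_3$.
\item If $|D|>1$ and $X\vee\hat X>b/2$, then $X\wedge\hat X\le e^{-1/K}(X\vee\hat X)$. Since $\eta'\le-c$ on $[e^{-1/K}b/2,\infty)$, we get $\Delta\ge c(X\vee\hat X)\ge c(\ell+\hat\ell)$.
\end{itemize}
Thus $\ell\le C(\hat\ell+\Delta+B_3)$ and $\hat\ell\le C(\ell+\Delta+B_3)$. Together with \eqref{eq:errors}, this proves the theorem.
\end{proof}

\begin{lemma}\label{lem:shadow}
The process $\hat X$ has a stationary distribution $\hat\pi$ with marginals $\pi_i$, and the law of $\hat X_t$ converges weakly to $\hat\pi$ from every initial state. If $R$ is the identity, then $\hat\pi=\bigotimes_i\pi_i$.
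\end{lemma}

\begin{proof}
Consider two copies $\hat X,\hat X'$ of one coordinate with the same noise and with $\hat X_0\ge\hat X_0'$. They stay ordered by pathwise uniqueness. The quantity $\E[\zeta(\hat X_t)-\zeta(\hat X'_t)]$ is non-increasing because $\eta-\xi$ is decreasing. It tends to zero because both laws converge to $\pi_i$ and Lemma~\ref{lem:moments} applies. The first fact shows that the $n$-dimensional process is Feller. Its laws are tight, so a stationary distribution exists by the Krylov--Bogoliubov theorem. The second fact gives convergence to it.
\end{proof}

\subsection{Reduction to a static problem}

Let $h(z)=\max_{a\in\cP}a\cdot z$, and define for $z\in\mathbb R^n$
\begin{align}
F(z)&=\min_{a\in\cP}\Big\{\lambda\cdot(\bar a-a)+\sum_i|z_i|\,|a_i-\mathbf 1_{\{z_i\ge0\}}|\Big\}\label{eq:F}\\
&=\lambda\cdot\bar a+\sum_iz_i^+-h(\lambda+z).\nonumber
\end{align}
The function $F$ is Lipschitz. By \eqref{eq:foc} it is nonnegative and satisfies $F(Lz)\le LF(z)$ for $L\ge1$. We fix a measurable selection
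\[
a^*(z)\in\argmax_{a\in\cP}\,a\cdot(\lambda+z),
\]
which attains the minimum in \eqref{eq:F}. Let $\hE$ denote expectation for a random vector $X$ with law $\hat\pi$. The \emph{static loss} is
\[
\cL=\hE F(X-b).
\]
To interpret it, suppose that effort is allocated only once, and that a unit of effort on population $i$ earns $\lambda_i+X^i-b_i$. Then $\cL$ is the expected cost of requiring $a\in\cP$ instead of $\hE a\in\cP$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:main} and~\ref{ass:eps} hold, and let $\hat a_t=a^*(\hat X_t-b)$. Then
\[
c\,\cL\ \le\ \overline V-V\ \le\ \overline V-J(\hat a)\ \le\ C\,\cL .
\]
The constants depend only on the family and on $\varepsilon$. In particular, they do not depend on $n$, $R$, $\cP$ or the initial state.
\end{theorem}

\begin{proof}
Let $a$ take values in $\cP$. Then all terms in \eqref{eq:identity} are nonnegative, so Lemma~\ref{lem:v} and Theorem~\ref{thm:comparison} give
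\[
\overline V-J(a)\asymp\limsup_{T\to\infty}\frac1T\E\int_0^T\Big(\lambda\cdot(\bar a-a_t)+\sum_i|\hat X^i_t-b_i|\,|a^i_t-\xi_i(\hat X^i_t)|\Big)dt .
\]
The integrand is at least $F(\hat X_t-b)$, with equality for $a=\hat a$. By Lemmas~\ref{lem:moments} and~\ref{lem:shadow}, $\E F(\hat X_t-b)\to\cL$.
\end{proof}

\begin{remark}
The selection $a^*$ can be taken among the extreme points of $\cP$. The theorem therefore remains true if the effort is restricted to a compact set with convex hull $\cP$, as happens when vessels are indivisible.
\end{remark}

\section{A case with an explicit stationary distribution}\label{sec:markov}

In this section $R$ is the identity, and we show that the shadow populations are then not needed. Define the scores $Y=Y(x)$ by
\[
Y_i=\int_{b_i}^{x_i}\frac{2k_i(r)}{\sigma_i^2(r)}dr,
\]
and consider the \emph{priority strategy} $\tilde a_t=a^*(Y(X_t))$. It is a rule of MaxWeight type \cite{TE}. The scores are chosen to make the controlled process a gradient diffusion, like the rank-based systems of \cite{PP}.

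\begin{lemma}\label{lem:gibbs}
Under the priority strategy, the law of $X_t$ converges in total variation to the distribution
\begin{equation}\label{eq:gibbs}
\Pi\ \propto\ e^{-h(\lambda+Y)}\prod_im_i(y_i)\,dy_i\ \propto\ e^{F(Y)}\,\hat\pi .
\end{equation}
\end{lemma}

\begin{proof}
The measure is finite since $h\ge0$, and the two expressions agree by \eqref{eq:pi} and \eqref{eq:F}. As $k_i/\sigma_i$ is bounded, Girsanov's theorem applied to the unharvested process gives a weak solution. It is unique in law, does not explode, and has transition probabilities equivalent to Lebesgue measure.

We have $a^*(z)=\nabla h(\lambda+z)$ for almost every $z$. In the coordinates $\int dx_i/\sigma_i$ the process therefore has unit diffusion matrix and drift $\frac12\nabla\log\varphi$, where $\varphi$ is the density of $\Pi$ in these coordinates. This density is positive and locally Lipschitz. A non-exploding diffusion of this form is reversible with respect to $\varphi$, and convergence follows from Doob's theorem.
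\end{proof}

For $\theta\in[-\infty,\infty]$ and $z\in\mathbb R$, define
\[
\psi_\theta(z)=\begin{cases}z^+\wedge\theta,&\theta\ge0,\\ z^-\wedge|\theta|,&\theta<0.\end{cases}
\]
The next lemma controls the factor $e^{F(Y)}$ in \eqref{eq:gibbs}. It is essential that the exponent $\kappa$ is larger than one.

\begin{lemma}\label{lem:exp}
There are $\kappa>1$ and $L\ge1$, depending only on the family and on $\varepsilon$, such that $\log\hE e^{\kappa F(Y)}\le\kappa L\cL$.
\end{lemma}

\begin{proof}
We first show, for one population, that
\begin{equation}\label{eq:oned}
\kappa^{-1}\log\hE e^{\kappa\psi_\theta(Y)}\le\hE\psi_\theta\big(L(X-b)\big),\qquad\theta\in[-\infty,\infty].
\end{equation}
Let $w=\bar a$ if $\theta\ge0$ and $w=1-\bar a$ otherwise, so that $w\ge c$. We have $\hat\pi(|X-b|<r)\le Cr$ for all $r>0$. For finite $\theta$ the right-hand side of \eqref{eq:oned} is therefore at least $w|\theta|-C_1\theta^2/L$. It is also non-decreasing in $|\theta|$ on each half-line.

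Fix $\kappa_0\in(1,\eta_0)$. Since $\psi_\theta(Y)\le|Y|$, it follows from \eqref{eq:tails} that the left-hand side is at most a constant $C_0$ for all $\theta$ and all $\kappa\in[1,\kappa_0]$. Choose $\theta_0$ such that $w\theta_0\ge C_0+1$ for both values of $w$. If $L\ge C_1\theta_0^2$, then \eqref{eq:oned} holds for $|\theta|\ge\theta_0$.

Now let $|\theta|\le\theta_0$, and write $\Lambda(\kappa)=\log\hE e^{\kappa\psi_\theta(Y)}$. Since $\psi_\theta(z)=\theta^-+z^+-(z-\theta)^+$, formula \eqref{eq:pi} gives
\[
\Lambda(1)=\theta^-+\log N(y(b)+\theta)-\log N(y(b)).
\]
The derivative of $\log N$ is $\alpha$, whose derivative is negative and jointly continuous. Hence $\Lambda(1)\le w|\theta|-2c_1\theta^2$ for a constant $c_1>0$. Since $\psi_\theta$ takes values in $[0,|\theta|]$, we have $\Lambda''\le\theta^2/4$, and so
\[
\frac{d}{d\kappa}\frac{\Lambda(\kappa)}\kappa=\frac1{\kappa^2}\int_0^\kappa r\Lambda''(r)dr\le\frac{\theta^2}8 .
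\]
For $\kappa=\min\{\kappa_0,1+8c_1\}$ we get $\Lambda(\kappa)/\kappa\le w|\theta|-c_1\theta^2$. This proves \eqref{eq:oned} if also $L\ge C_1/c_1$.

Next, let $\phi(z)=z^+-g(z)$, where $g$ is convex with slopes in $[0,1]$. The right derivative of $g$ is the distribution function of a probability measure $\nu$ on $[-\infty,\infty]$, and $\phi=\phi(0)+\int\psi_\theta\,\nu(d\theta)$. By H\"older's inequality, \eqref{eq:oned} therefore holds with $\phi$ in place of $\psi_\theta$.

Finally, we replace one coordinate at a time. Let $S_i=L(X^i-b_i)$ and
\[
F_j(z_{j+1},\dots,z_n)=\hE F(S_1,\dots,S_j,z_{j+1},\dots,z_n).
\]
By \eqref{eq:F}, $F_{j-1}$ is a function of the above type in the variable $z_j$. By independence,
\[
\hE e^{\kappa F_{j-1}(Y_j,\dots,Y_n)}\le\hE e^{\kappa F_j(Y_{j+1},\dots,Y_n)},\qquad j=1,\dots,n .
\]
Thus $\log\hE e^{\kappa F(Y)}\le\kappa\hE F(S)\le\kappa L\cL$.
\end{proof}

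\begin{theorem}\label{thm:markov}
Let Assumptions~\ref{ass:main} and~\ref{ass:eps} hold, and let $R$ be the identity. Then the priority strategy satisfies
\[
\overline V-J(\tilde a)\ \asymp\ \overline V-V\ \asymp\ \cL .
\]
Moreover, the relative entropy of $\Pi$ with respect to $\bigotimes_i\pi_i$ is at most $C\cL$.
\end{theorem}

\begin{proof}
Since $F\ge0$, we have $d\Pi/d\hat\pi\le e^{F(Y)}$. Jensen's inequality and Lemma~\ref{lem:exp} give
\[
(\kappa-1)\E_\Pi F(Y)\le\log\E_\Pi e^{(\kappa-1)F(Y)}\le\log\hE e^{\kappa F(Y)}\le\kappa L\cL .
\]
Hence $\E_\Pi F(Y)\le C\cL$, which also bounds the relative entropy.

Write $a=a^*(Y)$. By \eqref{eq:identity} and Lemmas~\ref{lem:moments}, \ref{lem:v} and~\ref{lem:gibbs},
\[
\overline V-J(\tilde a)\le C\,\E_\Pi\Big[\lambda\cdot(\bar a-a)+\sum_i|X^i-b_i|\,|a_i-\xi_i|\Big].
\]
With $|Y_i|$ in place of $|X^i-b_i|$, the expression in brackets would be $F(Y)$. On $\{Y_i\le1\}$ we have $|X^i-b_i|\le C|Y_i|$. For the remaining part, condition on the other coordinates and view $g=h(\lambda+Y)$ as a function of $Y_i$. The conditional density of $Y_i$ is proportional to $m_ie^{-g}$, and $a_i=g'$ almost everywhere. The function $\omega=(1-g')e^{-g}$ is non-increasing, so by \eqref{eq:tails}
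\[
\int_1^\infty|x_i-b_i|\,m_i\,\omega\,dY_i\le C\omega(1)\le C\int_0^1Y_i\,m_i\,\omega\,dY_i .
\]
Thus $\overline V-J(\tilde a)\le C\,\E_\Pi F(Y)\le C\cL$. The other inequalities follow from Theorem~\ref{thm:main} and $J(\tilde a)\le V$.
\end{proof}

\section{Comparative analysis}\label{sec:comp}

One expects a shared quota to be cheap when effort that is not needed on one stock can be moved to another. This should become harder when there are more constraints, and when the stocks tend to be abundant at the same time. We now quantify both effects for a general $R$ and
\begin{equation}\label{eq:linear}
\cP=\{a\in[0,1]^n:Aa\le Q\},
\end{equation}
where $A$ is a $d\times n$ matrix with nonnegative entries and $Q\in(0,\infty)^d$. We first note that Assumption~\ref{ass:eps} is automatic when the budgets are proportional to $n$.

\begin{proposition}\label{prop:eps}
Let Assumption~\ref{ass:main} hold. Suppose that the entries of $A$ lie in $[0,1]$ and that $Q_j\ge\delta n$ for all $j$, where $\delta>0$. Then Assumption~\ref{ass:eps} holds with $\varepsilon$ depending only on $\delta$ and on the family.
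\end{proposition}

\begin{proof}
The set $\cP$ contains a vector with positive coordinates, and $\Gamma_i'(0+)=\infty$ by Lemma~\ref{lem:curve}. Hence $\bar a\in(0,1)^n$. By \eqref{eq:foc} and linear programming duality, $\lambda=A^\top\nu$ for some $\nu\ge0$ with $\nu\cdot Q=\lambda\cdot\bar a$. Averaging \eqref{eq:hjb} along the strategy $a=0$ gives $\lambda_i\bar a_i\le\Gamma_i(\bar a_i)$. Therefore
\[
\lambda_i\le\sum_j\nu_j\le\frac{\lambda\cdot\bar a}{\delta n}\le\frac1\delta\max_l\Gamma_l(\bar a_l).
\]
By Lemma~\ref{lem:curve} this bounds $b_i$ from above, and thus $\bar a_i$ from below.
\end{proof}

The correlation enters through the Gaussian H\"older inequality of \cite{CDP}. We include a proof of the version we need, using the martingale argument of \cite{Neveu}.

\begin{lemma}\label{lem:holder}
Let $\varrho=\|R\|$. For nonnegative measurable functions $f_i$,
\[
\hE\prod_if_i(X^i)^{1/\varrho}\le\prod_i\pi_i(f_i)^{1/\varrho}.
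\]
\end{lemma}

\begin{proof}
By approximation we may take the $f_i$ continuous and bounded away from $0$ and $\infty$. Since $\hat X^i_T$ is a functional of $W^i$, the martingale $M^i$ with terminal value $f_i(\hat X^i_T)$ satisfies $dM^i=M^iw_i\,dW^i$ for some process $w_i$. The drift of $\prod_i(M^i)^{1/\varrho}$ has the sign of $w^\top Rw-\varrho|w|^2\le0$, so the product is a supermartingale. This gives the inequality for the law of $\hat X_T$. Now let $T\to\infty$.
\end{proof}

The next result requires no non-degeneracy of the matrix $A$. Bounds of a similar flavour for linear programs with independent random costs go back to \cite{DFM}.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:main} and~\ref{ass:eps} hold, and let $\cP$ be given by \eqref{eq:linear}. Then
\[
\overline V-V\le\overline V-J(\hat a)\le C\,d\,\|R\| .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to bound $\cL$. Let $\mathcal S$ be the row space of $A$, which has dimension at most $d$. If $a\in[0,1]^n$ and $a-\bar a\perp\mathcal S$, then $a\in\cP$. Also $\bar a-r(a-\bar a)\in\cP$ for small $r>0$, so $\lambda\cdot(\bar a-a)=0$ by \eqref{eq:foc}. Restricting the minimum in \eqref{eq:F} to such $a$ and using duality, we get, with $z=X-b$,
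\[
F(z)\le g^*:=\max_{\theta\in\mathcal S}g(\theta),\qquad g(\theta)=\sum_ig_i(\theta_i),\qquad g_i(r)=z_i^+-(z_i-r)^+-\bar a_ir .
\]
Let $\Theta_i(r)=-\hE g_i(r)$ and $\Theta(\theta)=\sum_i\Theta_i(\theta_i)$. We have $\Theta_i(0)=0$ and $\Theta_i'(r)=\hat\pi(z_i\le r)-\hat\pi(z_i\le0)$. The density of $z_i$ is bounded below near zero, so $\Theta_i(r)\ge c\min\{r^2,|r|\}$.

The variable $g_i(r)$ differs from $\psi_r(z_i)$ by a non-random constant, and $0\le\psi_r(z_i)\le|r|\wedge|z_i|$. By \eqref{eq:tails}, $|z_i|$ has a uniformly bounded exponential moment. For a sufficiently small constant $\delta>0$, Taylor's formula therefore gives
\[
\log\hE e^{\delta g_i(r)}\le-\delta\Theta_i(r)+C\delta^2\min\{r^2,1\}\le-\tfrac12\delta\Theta_i(r).
\]
Put $\tau=\delta/\|R\|$. Then Lemma~\ref{lem:holder} shows that $\hE e^{\tau g(\theta)}\le e^{-\tau\Theta(\theta)/2}$. With integrals taken over $\mathcal S$, two applications of Jensen's inequality yield
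\begin{equation}\label{eq:jensen}
\hE\log\int e^{\tau g}d\theta\ \le\ \log\int e^{-\tau\Theta/2}d\theta\ \le\ \hE\log\int e^{\tau g/2}d\theta .
\end{equation}
The second one uses the probability measure proportional to $e^{-\tau\Theta/2}d\theta$ and the identity $\hE[g+\Theta]=0$.

Let $\theta^*$ maximize $g$. By concavity, $g((\theta^*+\theta)/2)\ge(g^*+g(\theta))/2$, and a change of variables gives
\[
\int e^{\tau g}d\theta\ge2^{-d}e^{\tau g^*/2}\int e^{\tau g/2}d\theta .
\]
Taking logarithms and expectations and using \eqref{eq:jensen}, we find $\cL\le\hE g^*\le(2\log2)\,d/\tau$.
\end{proof}

The dependence on $d$ and on $\|R\|$ cannot be improved, as the following shows.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{ass:main} and~\ref{ass:eps} hold. Suppose that the populations are partitioned into groups $I_1,\dots,I_d$, that the quota consists of the constraints $\sum_{i\in I_j}a_i\le Q_j$, and that $\bar a$ satisfies each of them with equality. Suppose also that the correlation matrix of group $j$ has nonnegative entries and all row sums equal to $\varrho_j$. Then
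\[
\overline V-V\asymp\varrho_1+\dots+\varrho_d .
\]
\end{theorem}

For independent groups with equal $\varrho_j$, the right-hand side is $d\,\|R\|$.

\begin{proof}
The static loss is additive over the groups, so by Theorem~\ref{thm:main} we may take $d=1$. Then $\|R\|=\varrho_1=:\varrho$, and the upper bound is Theorem~\ref{thm:upper}.

For the lower bound, let $S=\sum_i(\xi_i(X^i)-\bar a_i)$, $a=a^*(X-b)$ and $r_i=\hE|a_i-\xi_i|$. Since the constraint binds, $\sum_ir_i\ge\hE S^+=\frac12\hE|S|$. For every $r>0$,
\[
\hE\big[|X^i-b_i|\,|a_i-\xi_i|\big]\ge r\big(r_i-\hat\pi(|X^i-b_i|<r)\big)\ge r(r_i-Cr).
\]
Optimizing over $r$ and summing gives
\begin{equation}\label{eq:LS}
\cL\ge c\sum_ir_i^2\ge c\,(\hE|S|)^2/n .
\end{equation}

Define $\phi_i$ by $\pi_i(\phi_i)=0$ and $k_i\phi_i'=p_i^{-1}\int_y^\infty(\xi_i-\bar a_i)p_i$. This function is positive, and it is bounded by $C$ in view of \eqref{eq:eta}. Hence $|\phi_i|\le C(1+|y|)$, the function $\sigma_i\phi_i'$ is positive and bounded, and $\pi_i(\sigma_i\phi_i'\ge c)\ge2/3$. By \eqref{eq:gen}, the process $M=\sum_i\phi_i(\hat X^i)$ satisfies $dM=-S\,dt+\sum_i\sigma_i\phi_i'\,dW^i$. It\^o's formula for $M^2$ in stationarity gives
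\[
2\hE[MS]=\sum_{i,l}R_{il}\,\hE[\sigma_i\phi_i'\,\sigma_l\phi_l']\ge c\varrho n .
\]
Applying Lemma~\ref{lem:holder} to $f_i=e^{r\varrho\phi_i}$ and expanding at $r=0$, we get $\hE M^2\le\varrho\sum_i\pi_i(\phi_i^2)\le C\varrho n$. Therefore $\hE S^2\ge c\varrho n$.

Lemma~\ref{lem:holder} and Hoeffding's lemma also give $\hE e^{rS}\le e^{\varrho nr^2/8}$ for all real $r$, so $\hE S^4\le C(\varrho n)^2$. By H\"older's inequality,
\[
(\hE|S|)^2\ge(\hE S^2)^3/\hE S^4\ge c\varrho n .
\]
Now \eqref{eq:LS} shows that $\cL\ge c\varrho$.
\end{proof}

\section{Illustration}\label{sec:ill}

Consider the theta-logistic populations
\[
dX^i_t=X^i_t\Big(r_i\big(1-(X^i_t/K_i)^{\vartheta_i}\big)-M_ia^i_t\Big)dt+\sigma_iX^i_t\,dW^i_t ,
\]
where $\sigma_i$ now denotes a constant. Let the parameters range over a compact set of positive values with $\vartheta\ge1$ and $M<r-\sigma^2/2$. Here $k(x)=Mx$ and
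\[
\eta(x)=\frac{r-\sigma^2/2-r(x/K)^\vartheta}{M}.
\]
Items (i)--(iii) of Assumption~\ref{ass:main} are immediate. Item (iv) holds because
\[
x^{-\vartheta}(\mu-\lambda\eta)'(x)=\frac{r}{x^{\vartheta}}+\frac{\lambda r\vartheta}{MK^\vartheta x}-\frac{r(1+\vartheta)}{K^\vartheta}
\]
decreases strictly from $\infty$ to a negative limit. In what follows $\vartheta_i=1$, and Assumption~\ref{ass:eps} is in force.

Suppose first that a regulator wants $d$ weighted biomasses $\sum_iw_{ji}X^i$, with $w_{ji}\ge0$, to have long-run means of at least $B_j$. Since $\eta_i$ is affine, this is exactly the environmental condition associated with the quota
\[
\sum_iw_{ji}\frac{K_iM_i}{r_i}\,a_i\le\sum_iw_{ji}K_i\Big(1-\frac{\sigma_i^2}{2r_i}\Big)-B_j,\qquad j=1,\dots,d .
\]
This quota secures the biomass targets whatever the harvester does, and it can be enforced by monitoring effort alone. By Theorem~\ref{thm:upper} it costs at most $Cd\|R\|$, out of a total yield of order $n$.

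Suppose next that a fleet of $Q$ vessels is shared, so that the quota is $\sum_ia_i\le Q$ with $Q$ an integer, and that this constraint binds. The shadow prices then have a common value $\lambda$. For independent noises, the priority strategy sends the vessels to the $Q$ stocks with the highest values of
\[
\lambda+\frac{2M_i}{\sigma_i^2}\log\frac{X^i_t}{b_i},
\]
leaving out those for which this value is negative. By Theorems~\ref{thm:markov} and~\ref{thm:upper}, its total loss stays bounded as $n\to\infty$. If instead all pairs of noises have correlation $\rho\in[0,1]$, then Theorem~\ref{thm:lower} gives
\[
\overline V-V\asymp1+(n-1)\rho .
\]
The fraction of the yield that is lost by using the quota in place of the environmental condition is thus of order $\rho+1/n$.

\begin{thebibliography}{99}

\bibitem{AH} L.~H.~R. Alvarez E. and A.~Hening, \emph{Optimal sustainable harvesting of populations in random environments}, Stochastic Process. Appl., 150 (2022), pp.~678--698.

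\bibitem{AS} L.~H.~R. Alvarez and L.~A. Shepp, \emph{Optimal harvesting of stochastically fluctuating populations}, J. Math. Biol., 37 (1998), pp.~155--177.

\bibitem{CDP} W.-K. Chen, N.~Dafnis, and G.~Paouris, \emph{Improved H\"older and reverse H\"older inequalities for Gaussian random vectors}, Adv. Math., 280 (2015), pp.~643--689.

\bibitem{DFM} M.~E. Dyer, A.~M. Frieze, and C.~J.~H. McDiarmid, \emph{On linear programs with random costs}, Math. Programming, 35 (1986), pp.~3--16.

\bibitem{EMS} E.~Ekstr\"om, D.~Mata, and H.~Saarinen, \emph{Resource extraction from a stochastic population with harvesting quotas}, arXiv:2608.17778, 2026.

\bibitem{GGY} N.~Gast, B.~Gaujal, and C.~Yan, \emph{Exponential asymptotic optimality of Whittle index policy}, Queueing Syst., 104 (2023), pp.~107--150.

\bibitem{HNUW} A.~Hening, D.~H. Nguyen, S.~C. Ungureanu, and T.~K. Wong, \emph{Asymptotic harvesting of populations in random environments}, J. Math. Biol., 78 (2019), pp.~293--329.

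\bibitem{HTPY} A.~Hening, K.~Q. Tran, T.~T. Phan, and G.~Yin, \emph{Harvesting of interacting stochastic populations}, J. Math. Biol., 79 (2019), pp.~533--570.

\bibitem{HXCW} Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, \emph{Restless bandits with average reward: Breaking the uniform global attractor assumption}, in Advances in Neural Information Processing Systems 36, 2023.

\bibitem{HZXCW} Y.~Hong, X.~Zhang, Q.~Xie, Y.~Chen, and W.~Wang, \emph{Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs}, arXiv:2609.38132, 2026.

\bibitem{KS} I.~Karatzas and S.~E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{LO} E.~Lungu and B.~{\O}ksendal, \emph{Optimal harvesting from interacting populations in a stochastic environment}, Bernoulli, 7 (2001), pp.~527--539.

\bibitem{NG} D.~Narasimha and N.~Gast, \emph{Model predictive control is almost optimal for heterogeneous restless multi-armed bandits}, arXiv:2511.08097, 2025.

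\bibitem{Neveu} J.~Neveu, \emph{Sur l'esp\'erance conditionnelle par rapport \`a un mouvement brownien}, Ann. Inst. H. Poincar\'e Sect. B, 12 (1976), pp.~105--109.

\bibitem{PP} S.~Pal and J.~Pitman, \emph{One-dimensional Brownian particle systems with rank-dependent drifts}, Ann. Appl. Probab., 18 (2008), pp.~2179--2207.

\bibitem{TE} L.~Tassiulas and A.~Ephremides, \emph{Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks}, IEEE Trans. Automat. Control, 37 (1992), pp.~1936--1948.

\bibitem{WW} R.~R. Weber and G.~Weiss, \emph{On an index policy for restless bandits}, J. Appl. Probab., 27 (1990), pp.~637--648.

\bibitem{Whittle} P.~Whittle, \emph{Restless bandits: Activity allocation in a changing world}, J. Appl. Probab., 25A (1988), pp.~287--298.

\bibitem{ZHW} X.~Zhang, Y.~Hong, and W.~Wang, \emph{Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs}, arXiv:2502.06072, 2025.

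\end{thebibliography}

\end{document}
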